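\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\CCC}{\mathbf{C}}
\newcommand{\XXX}{\mathbf{X}}

\title{A hierarchy of rates for leading strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction strategy leads a benchmark class if the excess loss of each benchmark strategy equals its cumulative divergence from the leader, up to an error that we call the defect. The known general bounds on the defect after $N$ rounds are of order $\sqrt N$ or larger. Our simplest result is that for binary observations, the quadratic loss function, and the benchmark strategies $\theta y_{n-1}\cdots y_{n-k}$, the smallest defect that can be guaranteed is of order $N^{1/(2^k+1)}$. More generally, we find the order of the optimal defect for every class of order $k$ Markov strategies obtained by fixing the predictions in some contexts and leaving the others free. It is always one of $N^{1/2},N^{1/3},N^{1/5},N^{1/9},\dots$, and the exponent is determined by a combinatorial depth of the class. The same depth governs how much memory the leader itself needs. The results carry over to smooth strictly proper scoring rules.
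\end{abstract}

\section{Introduction}

A master strategy for a benchmark class $\FFF$ only has to predict nearly as well as each $F\in\FFF$. A leading strategy, as defined by Vovk \cite{vovk}, has to satisfy an approximate Pythagorean identity: the loss of each $F\in\FFF$ must be close to the leader's loss plus the divergence between the two sequences of predictions. Vovk proved that limited-memory strategies can be led, and that for reproducing kernel Hilbert spaces the error in the identity can be kept at $O(\sqrt N)$. This is also the error made by the true conditional expectations when the observations are coin tosses, so one might expect it to be optimal for every non-trivial class.

We ask how accurately a \emph{given} class of limited-memory strategies can be led, and how much of the past the leader has to remember. It turns out that $\sqrt N$ is only the first in an infinite sequence of optimal rates. Which rate applies depends on how hard it is for Reality to keep returning to a situation in which the benchmark strategies disagree.

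The main result, Theorem \ref{thm:main}, is stated in \S\ref{sec:quadratic}, after a special case. Leaders with limited memory are the topic of \S\ref{sec:memory}, and other loss functions that of \S\ref{sec:scoring}. In \S\ref{sec:related} we compare our leaders with the true conditional expectations and discuss earlier work. All proofs are in \S\ref{sec:proofs}, and \S\ref{sec:conclusion} lists what remains open.

Our leaders are not obtained by defensive forecasting, the method of \cite{vovk}. They treat the error as a debt and repay it by small bets against the unanimous opinion of the benchmark class. The bets create a new debt, of the order of the square of the old one, which is repaid in the same way.

\section{Quadratic loss and Markov benchmark classes}\label{sec:quadratic}

Let $\XXX$ be a finite non-empty set; $|\XXX|=1$ means that there is no side information. We use the binary case of the protocol of \cite{vovk}, in which both players see all earlier moves.

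\medskip
\noindent\textsc{Binary prediction protocol}

\noindent In each round $n=1,2,\dots$:\\
\hspace*{2em}Reality chooses side information $x_n\in\XXX$;\\
\hspace*{2em}Predictor chooses a prediction $\mu_n\in[0,1]$;\\
\hspace*{2em}Reality chooses an observation $y_n\in\{0,1\}$.
\medskip

\noindent
Predictor's \emph{defect} with respect to a strategy $F$ with predictions $\phi_n$ is
\begin{equation}\label{eq:defect}
\begin{split}
\Delta_N(F)&:=\sum_{n=1}^N\bigl((y_n-\mu_n)^2+(\mu_n-\phi_n)^2-(y_n-\phi_n)^2\bigr)\\
&\phantom{:}=2\sum_{n=1}^N(\phi_n-\mu_n)(y_n-\mu_n).
\end{split}
\end{equation}
The \emph{optimal defect} of a class $\FFF$ is
\[
R_N(\FFF):=\inf\ \sup_{x_1,y_1,\dots,x_N,y_N}\ \sup_{F\in\FFF}|\Delta_N(F)|,
\]
where the infimum is over Predictor's strategies, which may depend on $N$.

A strategy has \emph{order $k$} if, for $n>k$, its prediction is a function, the same for all $n$, of the \emph{context}
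\[
c_n:=(x_{n-k},y_{n-k},\dots,x_{n-1},y_{n-1},x_n)\in\CCC:=(\XXX\times\{0,1\})^k\times\XXX .
\]
We fix arbitrary $x_n,y_n$ for $n\le0$ and identify benchmark strategies of order $k$ with functions $F:\CCC\to[0,1]$. The constants implicit in $O(\cdot)$ and $\asymp$ depend only on the benchmark class and the loss function.

\subsection*{A family of examples}

\begin{proposition}\label{prop:monomial}
Let $|\XXX|=1$, $k\ge0$, and let $\FFF$ consist of the strategies $\phi_n=\theta y_{n-1}\cdots y_{n-k}$, $\theta\in[0,1]$. Then
\[
R_N(\FFF)\asymp N^{1/(2^k+1)}.
\]
\end{proposition}

Letting $\theta$ range over $\mathbb R$ gives a one-dimensional reproducing kernel Hilbert space, for which the bound of \cite{vovk} is $O((|\theta|+1)\sqrt N)$. Since the defect is affine in $\theta$, Proposition \ref{prop:monomial} replaces $\sqrt N$ in that bound by $N^{1/(2^k+1)}$.

Here is an informal explanation for $k=1$. After a $1$, Predictor uses an exponentially weighted average with step $t$. This contributes $O(1/t)$ to the defect, plus $O(t)$ each time a run of $1$s ends. After a $0$, all benchmark strategies predict $0$. Predicting $\delta>0$ instead contributes $2\delta^2$ if they are right and about $-2\delta$ if they are wrong. They are wrong whenever a run of $1$s begins, so a suitable $\delta=O(t)$ cancels the terms $O(t)$. What remains is $O(1/t+Nt^2)$. For larger $k$ the terms $O(t^2)$ can be cancelled in their turn, and so on, $k$ times in all.

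\subsection*{Boxes and their depth}

Let $\CCC_0$ be a proper subset of $\CCC$ and let $f:\CCC_0\to[0,1]$. The corresponding \emph{box} is the class of all $F:\CCC\to[0,1]$ that extend $f$. Contexts in $\CCC_0$ are \emph{fixed}, and the others are \emph{free}. The class of all strategies of order $k$ is a box, and so is the class in Proposition \ref{prop:monomial}.

Regard $\CCC$ as a directed graph with one edge $e=(c,y,x)$ for each context $c$, observation $y$, and next side information $x$. This edge has \emph{label} $y_e:=y$ and leads from $c$ to the resulting context $e^+$. Each round of the protocol traverses one edge, and any context can be reached from any context in exactly $k+1$ steps.

A \emph{flow} is a non-negative function $q$ on the edges whose inflow and outflow agree at each context $c$; their common value is denoted $q(c)$. We say that $q$ \emph{charges} the edges and contexts on which it is positive. Flows of total mass $1$ are the edge distributions of stationary processes. For $c\in\CCC_0$ put
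\begin{equation}\label{eq:residual}
r_c(q):=\sum_{e\text{ leaving }c}q(e)\,(y_e-f(c)),
\end{equation}
so that $r_c(q)=0$ means that the prediction $f(c)$ is correct on average.

Starting from $U_{-1}:=\emptyset$ and $E_{-1}:=\emptyset$, define for $i=0,1,\dots$:
\begin{itemize}
\item $Q_i$, the set of flows $q$ with $r_c(q)=0$ for all $c\in\CCC_0\setminus U_{i-1}$;
\item $E_i$ and $U_i$, the sets of edges and of contexts charged by some $q\in Q_i$.
\end{itemize}
Thus at stage $0$ Reality must respect all fixed predictions, and at each later stage she is released from this duty in the contexts that she could already visit with positive frequency. By induction, $Q_i$, $E_i$ and $U_i$ increase with $i$.

The \emph{depth} of the box is the least $d$ such that $E_d$ contains two edges that leave the same free context and have different labels. We will see that $d\le|\CCC_0|$.

\begin{theorem}\label{thm:main}
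If $\FFF$ is a box of depth $d$, then
\[
R_N(\FFF)\asymp N^{1/(2^d+1)}.
\]
The upper bound is attained for all $N$ by a single strategy.
\end{theorem}

Every depth occurs, since the box in Proposition \ref{prop:monomial} has depth $k$. If $f$ never takes the values $0$ and $1$, some flow in $Q_0$ charges all edges, so $d=0$ and the rate of \cite{vovk} is optimal.

The theorem also applies outside the family of boxes. Its upper bound holds for any class of at least two strategies of order $k$, with $d$ the depth of the smallest box containing the class. Since the defect is affine in $F$, the lower bound holds as well whenever the class has the same affine hull as that box. An example is any pair of strategies that differ in exactly one context.

\section{Leaders with limited memory}\label{sec:memory}

Now suppose the leader is itself required to be a limited-memory strategy. The relevant quantity is the defect per round,
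\[
\epsilon_m(\FFF):=\inf\ \sup_{x_1,y_1,x_2,y_2,\dots}\ \sup_{F\in\FFF}\ \limsup_{N\to\infty}\frac{|\Delta_N(F)|}{N},
\]
where the infimum is over strategies of order $m$. Such a strategy has no clock and no record of its own predictions, so it can neither restart periodically nor keep track of its defect.

\begin{theorem}\label{thm:memory}
If $\FFF$ is a box of depth $d$ and $|\CCC|>1$, then
\[
\epsilon_m(\FFF)\asymp m^{-2^d/(2^d+1)}.
\]
\end{theorem}

In other words, accuracy $\epsilon$ per round requires memory of order $\epsilon^{-1-2^{-d}}$. The only box with $|\CCC|=1$ is the class of constant strategies without side information. It has depth $0$, and it is a real exception.

\begin{proposition}\label{prop:constants}
If $|\XXX|=1$ and $\FFF$ is the class of constant strategies, then, for $m\ge2$,
\[
\frac{1}{3(m+2)}\le\epsilon_m(\FFF)=O\left(\frac{\ln m}{m}\right).
\]
\end{proposition}

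So memory $O(\epsilon^{-1}\ln\epsilon^{-1})$ is enough to lead the constants, whereas the class of all strategies of order $1$ already needs memory of order $\epsilon^{-2}$.

\section{Smooth scoring rules}\label{sec:scoring}

Let $\lambda:\{0,1\}\times[0,1]\to\mathbb R$ be a strictly proper scoring rule, and write $\lambda(p,\mu):=p\lambda(1,\mu)+(1-p)\lambda(0,\mu)$. Following \cite[\S4]{vovk}, we measure the divergence between $\mu$ and $\phi$ by $\lambda(\mu,\phi)-\lambda(\mu,\mu)$. With $G(\mu):=\lambda(0,\mu)-\lambda(1,\mu)$, the defect becomes
\begin{equation}\label{eq:general-defect}
\begin{split}
\Delta_N(F)&:=\sum_{n=1}^N\bigl(\lambda(y_n,\mu_n)+\lambda(\mu_n,\phi_n)-\lambda(\mu_n,\mu_n)-\lambda(y_n,\phi_n)\bigr)\\
&\phantom{:}=\sum_{n=1}^N\bigl(G(\phi_n)-G(\mu_n)\bigr)(y_n-\mu_n).
\end{split}
\end{equation}

\begin{theorem}\label{thm:scoring}
Suppose $G$ is twice continuously differentiable and $G'>0$ on $[0,1]$. Then Theorems \ref{thm:main} and \ref{thm:memory} hold for the defect \eqref{eq:general-defect}.
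\end{theorem}

The assumption is satisfied, for example, by the spherical scoring rule, for which $G'(\mu)=(\mu^2+(1-\mu)^2)^{-3/2}$.

\section{Stochastic Reality and earlier work}\label{sec:related}

Let $z$ be a free context, and let $F^0$ and $F^1$ be members of the box that take the values $0$ and $1$ at $z$ and agree elsewhere. By \eqref{eq:defect},
\begin{equation}\label{eq:difference}
\Delta_N(F^1)-\Delta_N(F^0)=2\sum_{n\le N:\ c_n=z}(y_n-\mu_n).
\end{equation}
If Reality's moves are independent and uniformly distributed and Predictor outputs the true probability $1/2$, this is a martingale with variance $N/|\CCC|+O(1)$. For $d\ge1$, therefore, our leader satisfies the Pythagorean identity on every sequence more accurately than the true probabilities do on a typical one.

This explains why the hierarchy is invisible to general bounds, which match the size of such martingales. Besides the bounds of \cite{vovk}, these include the bounds on sums like \eqref{eq:difference} obtained in work on on-line multiaccuracy; see, e.g., Okoroafor, Kleinberg and Kim \cite{okk}. The latter are governed by sequential Rademacher complexity \cite{rst}, which is of order $\sqrt N$ for every box, regarded as a class of functions of the context. The hierarchy is also absent for master strategies: regret $O(\ln N)$ against any box is achieved by predicting the running mean in each free context (see \cite[Chapter 3]{cbl}).

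\subsection*{Related results and techniques}

Qiao and Zheng \cite{qz} showed that on fair coin tosses a forecaster can beat the true probabilities, in terms of distance from calibration, by biasing the predictions at a quadratic price. The exponent $1/3$ appears in their analysis for the same arithmetical reason as in our case $d=1$. Our upper bounds, by contrast, hold for all sequences. The telescoping argument for a constant step size, which we use in the free contexts, goes back at least to \cite{clw}. Its use for keeping sums of residuals bounded is the subject of Angelopoulos, Jordan and Tibshirani \cite{ajt}.

Foster and Hart \cite{fh} constructed smoothly calibrated forecasters with finite recall. Schneider and Vodrahalli \cite{sv} obtained master strategies with bounded recall by averaging over starting times. Averaging is not enough for Theorem \ref{thm:memory}: the defect is strictly convex in the predictions, so averaging preserves only one side of a two-sided bound.

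The sets $U_i$ are an instance of facial reduction \cite{bw}. The depth plays the role of Sturm's singularity degree, which gives the exponent $2^{-d}$ in error bounds for linear matrix inequalities \cite{sturm}. We borrow this idea but do not use those results. The passage to a stationary strategy in Lemma \ref{lem:reality} is a standard device for monotone homogeneous maps (see \cite{gg}). A classification of a similar kind, with four possible rates, is known for partial monitoring \cite{bartok}. We are not aware of earlier worst-case bounds of order below $\sqrt N$ for leading strategies.

\section{Proofs}\label{sec:proofs}

We begin with the claims about depth, and then prove Theorems \ref{thm:main} and \ref{thm:memory} together. Throughout, $\alpha:=1/(2^d+1)$.

\subsection*{Proof that the depth is finite}

For a given $i$, consider the Markov chain on $\CCC$ in which side information is uniformly distributed and the observation is $1$ with probability $f(c)$ if $c\in\CCC_0\setminus U_{i-1}$, and with probability $1/2$ otherwise. A stationary distribution of this chain gives a flow in $Q_i$. Let $V$ be the set of contexts it charges. If $V$ contains a free context, then $d\le i$. If not, then $V\not\subseteq U_{i-1}$, since otherwise no edge would leave $V$ and we would have $V=\CCC$. So each stage $i<d$ adds a new fixed context to $U_i$, and $d\le|\CCC_0|$.

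\subsection*{Proof of Proposition \ref{prop:monomial}}

The class is the box whose only free context is $z=1^k$, with $f=0$. By Theorem \ref{thm:main} it suffices to show that $d=k$. This is clear for $k=0$, so let $k\ge1$. Let $V_i$ be the set of contexts containing at most $i$ ones. We show by induction that, for $0\le i<k$, $U_i=V_i\cup\{z\}$ and the edge leaving $z$ with label $0$ is not in $E_i$.

A flow in $Q_i$ can leave a fixed context by label $1$ only if that context is in $V_{i-1}$. So no flow leaves $V_i$, and hence none enters it. From a fixed context outside $V_i$ the flow would have to follow labels $0$ until it entered $V_i$, so these contexts are not charged. Consequently, neither is the edge leaving $z$ with label $0$. Conversely, the periodic sequences $1^\infty$ and $(c\,0^k)^\infty$, $c\in V_i$, define flows in $Q_i$ that charge $z$ and $c$, respectively.

In particular, $U_{k-1}=\CCC$. Therefore $Q_k$ contains all flows, and $d=k$.

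\subsection*{Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:memory}}

Call a round \emph{$i$-exceptional} if the edge it traverses is not in $E_i$; this is so, in particular, if $c_n\notin U_i$. Let $h_i(I)$ be the number of $i$-exceptional rounds in an interval $I$. In this subsection we put $f:=0$ in the free contexts. The first lemma provides bets that profit from exceptional rounds.

\begin{lemma}\label{lem:bets}
There are $\gamma\in(0,1]$ and functions $b_i:\CCC\to[-1/2,1/2]$, $0\le i<d$, such that:
\begin{enumerate}
\item[(a)] $b_i=0$ outside $\CCC_0\setminus U_{i-1}$;
\item[(b)] $b_i(c)\ge0$ if $f(c)=0$, and $b_i(c)\le0$ if $f(c)=1$;
\item[(c)] for every play and every interval $I$ of rounds,
\[
\sum_{n\in I}b_i(c_n)(y_n-f(c_n))\ge\gamma h_i(I)-1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The flows form a polyhedral cone. The linear functional $\sum_{e\notin E_i}q(e)$ vanishes on the intersection of this cone with the subspace defined by $r_c(q)=0$, $c\in\CCC_0\setminus U_{i-1}$. By Farkas's lemma there is a function $b_i$ satisfying (a) such that
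\[
\sum_{c\in\CCC_0} b_i(c)r_c(q)\ge\sum_{e\notin E_i}q(e)\qquad\text{for all flows }q.
\]
Replacing by $0$ the values that violate (b) does not decrease the left-hand side. Any path can be closed by adding $k+1$ edges, and the edge counts of a closed path form a flow. Hence the sum in (c) is at least $h_i(I)-(k+1)\max|b_i|$. It remains to multiply all $b_i$ by a sufficiently small $\gamma$.
\end{proof}

\begin{lemma}\label{lem:leader}
For every sufficiently large $m$ there is a strategy of order $(d+1)m+k$ that guarantees, for all $N$ and whatever the initial context,
\[
\sup_{F\in\FFF}|\Delta_N(F)|=O\bigl(\lceil N/m\rceil\, m^{\alpha}\bigr).
\]
\end{lemma}

\begin{proof}
Put $t:=m^{-\alpha}$. Sums over past rounds are restricted to rounds $s\ge1$.

\emph{Free contexts.}
Let $z$ be free. By the definition of $d$, at least one of the two labels appears on no edge of $E_{d-1}$ leaving $z$. We may assume that this label is $1$. (If it is $0$, replace $y,\mu,\phi$ by $1-y,1-\mu,1-\phi$ in the rounds with context $z$; this does not change \eqref{eq:defect}.) When $c_n=z$, predict
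\begin{equation}\label{eq:average}
\mu_n:=\sum_{n-m\le s<n:\ c_s=z}t(1-t)^{v(s,n)}y_s\in[0,1],
\end{equation}
where $v(s,n)$ is the number of visits to $z$ strictly between rounds $s$ and $n$.

Let $\theta_n$ be the same sum without the restriction $s\ge n-m$. From one visit to the next it changes by the rule $\theta':=\theta+t(y-\theta)$. Checking the cases $y=0$ and $y=1$ gives
\begin{equation}\label{eq:telescope}
(\phi-\theta)(y-\theta)=\phi\,\frac{\theta'-\theta}{t}+H(\theta)-H(\theta')+y\,\omega(\theta),
\end{equation}
where
\[
H(\theta):=\frac{\theta^2}{t(2-t)}\in[0,1/t],\qquad
\omega(\theta):=\frac{t(1-\theta)}{2-t}\in[0,t].
\]
If $z$ was visited $v$ times in the $m$ rounds before round $n$, then $|\theta_n-\mu_n|\le(1-t)^v$. So the sum of $|\theta_n-\mu_n|$ over the visits in any $m$ consecutive rounds is at most $1/t$.

Set $w_{d-1,n}:=y_n\omega(\mu_n)$ if $c_n$ is free, after the relabelling if there was one, and $w_{d-1,n}:=0$ otherwise. Both $\omega$ and the left-hand side of \eqref{eq:telescope} are $O(1)$-Lipschitz in $\theta$. Summing \eqref{eq:telescope} with $\phi=F(z)$ over the visits to each free context $z$, we obtain
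\begin{equation}\label{eq:free}
\sum_{n\le N:\ c_n\text{ free}}(\phi_n-\mu_n)(y_n-\mu_n)
=\sum_{n=1}^Nw_{d-1,n}+O\bigl(\lceil N/m\rceil/t\bigr),
\end{equation}
uniformly in $F\in\FFF$. The \emph{debts} $w_{d-1,n}$ lie in $[0,t]$ and vanish outside $(d-1)$-exceptional rounds.

\emph{Fixed contexts.}
For $i=d-1,d-2,\dots,0$ in turn, and for all $n$, define
\begin{align*}
\sigma_{i,n}&:=\sum_{l=i+1}^{d-1}\delta_{l,n},&
g_{i,n}&:=b_i(c_n)\bigl(y_n-f(c_n)-2\sigma_{i,n}\bigr),\\
A_{i,n}&:=\sum_{s=n-m}^{n-1}w_{i,s}\prod_{u=s+1}^{n-1}(1-g_{i,u}),&
\delta_{i,n}&:=b_i(c_n)A_{i,n},\qquad w_{i-1,n}:=\delta_{i,n}^2 .
\end{align*}
Here $A_{i,n}$ is the outstanding debt of level $i$, and $g_{i,n}$ is the fraction of it repaid in round $n$. When $c_n$ is fixed, predict
\[
\mu_n:=f(c_n)+\sum_{i=0}^{d-1}\delta_{i,n}.
\]
By downward induction, $A_{i,n}$ depends only on the contexts and observations of rounds $n-(d+1-i)m,\dots,n-1$. So the strategy has the required order.

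\emph{The size of the debts.}
Let $K:=\sum_{v\ge0}\exp(1-\gamma v/2)$, $W_{d-1}:=t$, and $W_{i-1}:=(KW_i)^2$. Then $W_i=O(t)$ for all $i$, and $W_{-1}=O(t^{2^d})$. Take $m$ so large that $K\sum_{i=0}^{d-1}W_i\le\gamma/2$. We claim that $w_{i,n}\in[0,W_i]$, that $w_{i,n}=0$ outside $i$-exceptional rounds, and that $A_{i,n}\in[0,KW_i]$.

Suppose the claims about $w_{i,\cdot}$ and about $A_{l,\cdot}$ for $l>i$ are known, as they are for $i=d-1$. Then $|\sigma_{i,n}|\le\gamma/2$, so $|g_{i,n}|\le1$. By Lemma \ref{lem:bets}(a), $\sigma_{i,n}=0$ when $c_n\in U_i$. Lemma \ref{lem:bets}(c) now gives $\sum_{n\in I}g_{i,n}\ge\gamma h_i(I)/2-1$, whence
\begin{equation}\label{eq:decay}
0\le\prod_{n\in I}(1-g_{i,n})\le\exp\bigl(1-\gamma h_i(I)/2\bigr).
\end{equation}
Number the rounds $s<n$ with $w_{i,s}\ne0$ backwards as $v=0,1,\dots$. The product attached to the $v$th of them in $A_{i,n}$ covers at least $v$ rounds that are $i$-exceptional. Therefore $A_{i,n}\in[0,KW_i]$. It follows that $w_{i-1,n}\in[0,W_{i-1}]$, and $w_{i-1,n}=0$ when $c_n\in U_{i-1}$. This completes the induction.

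In particular, $\delta_{i,n}=O(t)$. Together with Lemma \ref{lem:bets}(b) and $A_{i,n}\ge0$, this shows that $\mu_n\in[0,1]$ for large $m$.

\emph{The balance.}
By the definition of $A_{i,n}$,
\[
A_{i,n+1}=A_{i,n}(1-g_{i,n})+w_{i,n}-o_{i,n},
\qquad
o_{i,n}:=w_{i,n-m}\prod_{u=n-m+1}^{n}(1-g_{i,u}),
\]
where $o_{i,n}$, the forgotten debt, is $0$ for $n\le m$. Let $s=n-m$ range over a block of $m$ consecutive rounds. The product attached to $s$ covers all later rounds of the block. So \eqref{eq:decay} shows, as before, that the corresponding $o_{i,n}$ are non-negative and add up to at most $KW_i$.

In a fixed context, with $\delta:=\sum_i\delta_{i,n}$, we have
\begin{equation}\label{eq:fixed}
(\phi_n-\mu_n)(y_n-\mu_n)=\delta^2-\delta\,(y_n-f(c_n))=\sum_{i=0}^{d-1}\bigl(w_{i-1,n}-A_{i,n}g_{i,n}\bigr).
\end{equation}
In a free context the last sum is $0$. Combining \eqref{eq:free} and \eqref{eq:fixed},
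\begin{align*}
\frac{\Delta_N(F)}2
&=\sum_{n=1}^Nw_{-1,n}+\sum_{i=0}^{d-1}\sum_{n=1}^N\bigl(w_{i,n}-A_{i,n}g_{i,n}\bigr)+O\bigl(\lceil N/m\rceil/t\bigr)\\
&=\sum_{n=1}^Nw_{-1,n}+\sum_{i=0}^{d-1}\Bigl(A_{i,N+1}+\sum_{n=1}^No_{i,n}\Bigr)+O\bigl(\lceil N/m\rceil/t\bigr).
\end{align*}
The absolute value of this is $O(Nt^{2^d}+\lceil N/m\rceil/t)$. Since $t^{2^d}=m^{\alpha-1}$ and $1/t=m^\alpha$, the lemma follows.
\end{proof}

The upper bound in Theorem \ref{thm:memory} follows on dividing by $N$. For Theorem \ref{thm:main}, split time into epochs of lengths $1,2,4,\dots$. In an epoch of length $m$, start the strategy of Lemma \ref{lem:leader} afresh, predicting arbitrarily if $m$ is too small. Defects add over epochs, and the resulting geometric sum is $O(N^\alpha)$.

\subsection*{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:memory}}

Fix a free context $z$ that is left by edges of $E_d$ with both labels. We first construct a stationary Reality who visits $z$ fairly often while hardly contradicting one member of the box.

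\begin{lemma}\label{lem:flow}
There are $F^*\in\FFF$ with $F^*(z)=1/2$ and constants $\kappa_0,K_0>0$ with the following property. Define $r_c$ for all $c\ne z$ by \eqref{eq:residual} with $F^*$ in place of $f$. For all $p\in[1/4,3/4]$ and $s\in(0,1]$ there is a flow $q$, of total mass at most $d+1$, whose mean label at $z$ is $p$ and which satisfies
\[
q(z)\ge\kappa_0s^{2^d-1},\qquad
\sum_{c\ne z:\ q(c)>0}\frac{r_c(q)^2}{q(c)}\le K_0s^{2^d}.
\]
\end{lemma}

\begin{proof}
Since $Q_i$ is a convex cone, we can choose $q_i\in Q_i$, $0\le i\le d$, of mass $1$ and with support exactly $E_i$. For a free context $c\ne z$ in $U_i\setminus U_{i-1}$, let $F^*(c)$ be the mean label of $q_i$ at $c$. Define $F^*$ arbitrarily in the free contexts outside $U_d$. Then, for all $c\ne z$,
\begin{equation}\label{eq:licence}
r_c(q_i)\ne0\ \Longrightarrow\ c\in U_{i-1}.
\end{equation}

A flow is a non-negative combination of cycles. So the graph $(U_i,E_i)$ consists of strongly connected components with no edges between them. Let $J_i$ be the component containing $z$, with $J_i:=\emptyset$ if $z\notin U_i$. These sets increase with $i$. For $i<d$, let $q_i'$ be $q_i$ with the component $J_i$ deleted. It is a flow that charges exactly the contexts in $U_i\setminus J_i$; in particular, it does not charge $z$.

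Define a Markov chain on $J_d$ as follows. At $c\in J_i\setminus J_{i-1}$, $c\ne z$, it takes the outgoing edge $e$ with probability $q_i(e)/q_i(c)$. At $z$ it takes two chosen edges of $E_d$, with labels $1$ and $0$, with probabilities $p$ and $1-p$. From $J_i\setminus J_{i-1}$ the chain can follow a path in $E_i$ towards $z$ until it enters $J_{i-1}\cup\{z\}$. By induction, it can reach $z$ from every state. It therefore does so in fewer than $|\CCC|$ steps with a probability bounded away from $0$ uniformly in $p$. Hence its stationary edge distribution $\pi$ is a flow with $\pi(z)\ge\kappa_0$ for a constant $\kappa_0>0$.

For $c\ne z$, \eqref{eq:licence} has two consequences.
\begin{enumerate}
\item[(i)] If $r_c(\pi)\ne0$, then $c$ is charged by some $q'_l$. Indeed, if $c\in J_i\setminus J_{i-1}$, then $r_c(q_i)\ne0$, and so $c\in U_{i-1}\setminus J_{i-1}$.
\item[(ii)] If $r_c(q_i')\ne0$, then $i\ge1$ and $c$ is charged by $q'_{i-1}$, because $c\in U_{i-1}\setminus J_i$.
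\end{enumerate}

Put
\[
a_i:=s^{2^d-2^{d-i}},\qquad q:=\sum_{i=0}^{d-1}a_iq_i'+a_d\pi .
\]
The $a_i$ are non-increasing, with $a_0=1$, $a_d=s^{2^d-1}$, and $a_{i+1}^2/a_i=s^{2^d}$. The claims about the total mass and about $z$ are clear. Suppose $c\ne z$ and $r_c(q)\ne0$. By (i) there is a least $l$ such that $q_l'$ charges $c$, and by (ii) $r_c(q_l')=0$. Therefore $|r_c(q)|\le d\,a_{l+1}$, while $q(c)\ge a_lq'_l(c)$. This gives $r_c(q)^2/q(c)=O(s^{2^d})$.
\end{proof}

\begin{lemma}\label{lem:reality}
There is $\kappa>0$ such that the following holds for all sufficiently large $L$, with $B:=\kappa L^\alpha$. After any history and against any strategy, Reality can play $k+1+L$ rounds in such a way that, numbering the last $L$ of them $1,\dots,L$ and setting
\[
S_l:=\sum_{n\le l:\ c_n=z}(y_n-\mu_n),\qquad
Z_l:=\sum_{n\le l}(F^*(c_n)-\mu_n)(y_n-\mu_n),
\]
either $|S_l|>B$ for some $l\le L$, or $Z_L\ge B/2$.
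\end{lemma}

\begin{proof}
Let $\eta:=1/(8B)$. For an edge $e$ leaving $c$, define the payoff
\[
P(e,\mu,p):=
\begin{cases}
(F^*(c)-\mu)(y_e-\mu)&\text{if }c\ne z,\\
(p-\mu)(y_e-\mu)+\eta(y_e-\mu)^2&\text{if }c=z.
\end{cases}
\]
The increment of $Z_l+\eta S_l^2$ in round $l$ is the payoff of the edge traversed, with $\mu=\mu_l$ and $p=1/2+2\eta S_{l-1}$. This $p$ lies in $[1/4,3/4]$ as long as $|S_{l-1}|\le B$.

Define an operator on functions $v:\CCC\to\mathbb R$ by
\[
(Tv)(c):=\min_{\mu\in[0,1],\ p\in[1/4,3/4]}\ \max_{e\text{ leaving }c}\bigl(P(e,\mu,p)+v(e^+)\bigr),
\]
and let $\rho:=\max_c(T^L0)(c)/L$. Reality uses her first $k+1$ rounds to reach a context attaining this maximum. In round $l$, having seen $\mu_l$, she takes an edge maximizing the sum of its payoff and $(T^{L-l}0)(e^+)$. If $|S_l|\le B$ throughout, her total payoff is at least $\rho L$, and so
\begin{equation}\label{eq:forced}
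Z_L\ge\rho L-\eta B^2=\rho L-B/8 .
\end{equation}

It remains to bound $\rho$ from below. The operator $T$ is monotone and commutes with the addition of constants. Let $v:=\min_{0\le l<L}(T^l0-l\rho)$, pointwise. Since $T^L0-L\rho\le0$,
\[
Tv\le\rho+\min_{1\le l\le L}(T^l0-l\rho)\le\rho+v .
\]
Hence there are numbers $\mu(c)$, $c\in\CCC$, and $p\in[1/4,3/4]$ such that
\[
P(e,\mu(c),p)+v(e^+)-v(c)\le\rho
\]
for every context $c$ and every edge $e$ leaving it. Sum these inequalities with weights $q(e)$, where $q$ is the flow of Lemma \ref{lem:flow} for this $p$. The terms containing $v$ cancel. A charged context $c\ne z$ contributes
\[
q(c)\bigl(F^*(c)-\mu(c)\bigr)^2+\bigl(F^*(c)-\mu(c)\bigr)r_c(q)\ge-\frac{r_c(q)^2}{4q(c)},
\]
and $z$ contributes at least $\eta p(1-p)q(z)\ge3\eta q(z)/16$. Thus
\[
\rho\sum_eq(e)\ge s^{2^d-1}\left(\frac{3\kappa_0\eta}{16}-\frac{K_0s}{4}\right).
\]
Taking $s:=\kappa_0\eta/(2K_0)$, which is at most $1$ for large $L$, we obtain $\rho\ge\kappa_1B^{-2^d}$ with $\kappa_1>0$ independent of $\kappa$ and $L$. For $\kappa:=\kappa_1^\alpha$ this says that $\rho L\ge B$, and \eqref{eq:forced} completes the proof.
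\end{proof}

\emph{Theorem \ref{thm:main}.}
Apply Lemma \ref{lem:reality} with $L:=N-k-1$. If $Z_L\ge B/2$, then $\Delta_N(F^*)\ge B-2(k+1)$. If at some point $S_l>B$, Reality switches to playing only $1$s, after which the sum cannot decrease. If $S_l<-B$, she switches to playing only $0$s. In both cases \eqref{eq:difference} gives $\sup_F|\Delta_N(F)|\ge B-(k+1)$.

\emph{Theorem \ref{thm:memory}.}
Let $m\ge k$ be large, and consider a strategy of order $m$ that guarantees $\limsup_N|\Delta_N(F)|/N\le\epsilon$ for all $F\in\FFF$. Since $|\CCC|>1$, there is a pair $a\in\XXX\times\{0,1\}$ whose repetition produces a context different from $z$.

For a word $v$ over $\XXX\times\{0,1\}$, let $S(v)$ be the sum of $y_n-\mu_n$ over the rounds of $v$ with context $z$, when $v$ is preceded by $a^m$. In the periodic sequence $(a^mv)^\infty$, the same sum over a whole period differs from $S(v)$ by at most $k$. So \eqref{eq:difference} gives
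\[
|S(v)|\le\epsilon(m+|v|)+k .
\]
Now take any play and any stretch $w$ of at most $m$ rounds in it, preceded by a word $u$ of length $m$. Because the strategy has order $m$, the sum of $y_n-\mu_n$ over the visits to $z$ in this stretch equals $S(uw)-S(u)$. Its absolute value is at most $5\epsilon m+2k$.

Let $B:=\kappa m^\alpha$. If $5\epsilon m+2k>B$, we are done. Otherwise the first alternative of Lemma \ref{lem:reality}, with $L=m$, is impossible after round $m$. Applying the lemma repeatedly, Reality increases $\Delta_N(F^*)$ by at least $B-2(k+1)$ every $m+k+1$ rounds. In both cases $\epsilon$ is at least a positive constant times $m^{\alpha-1}$.

\subsection*{Proof of Proposition \ref{prop:constants}}

Use \eqref{eq:average} with $t:=(\ln m)/m$. Every round is now a visit to $z$, so $|\theta_n-\mu_n|\le(1-t)^m\le1/m$. By \eqref{eq:telescope} the asymptotic defect per round is $O(t+1/m)$.

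For the lower bound, let the observations be independent with mean $p$, and let $F\equiv p$. For a strategy of order $m$, the ergodic theorem gives $\Delta_N(F)/N\to2\,\mathbb E(\mu_{m+1}-p)^2$ almost surely. Under the uniform prior, the Bayes risk of estimating $p$ from $m$ observations is $1/(6(m+2))$. So the limit is at least $1/(3(m+2))$ for some $p$.

\subsection*{Proof of Theorem \ref{thm:scoring}}

The proofs above deal with the summand in \eqref{eq:general-defect} for $G(\mu)=\mu$. For a general $G$ the summand is still bounded and Lipschitz in $\mu$, and \eqref{eq:difference} holds with $G(1)-G(0)>0$ in place of $2$. Exchanging the labels replaces $G(\mu)$ by $-G(1-\mu)$, which satisfies the same assumptions. Lemmas \ref{lem:bets} and \ref{lem:flow} do not involve the loss function. Three steps need to be changed.

\emph{Free contexts in Lemma \ref{lem:leader}.}
Let $\Gamma(\theta):=\theta G(\theta)$ and
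\[
H(\theta):=\sum_{v\ge0}\Gamma\bigl((1-t)^v\theta\bigr),\qquad
\omega(\theta):=H\bigl(\theta+t(1-\theta)\bigr)-H(\theta)-(1-\theta)G(\theta).
\]
Since $H(\theta)-H(\theta-t\theta)=\theta G(\theta)$, the analogue of \eqref{eq:telescope} holds:
\[
(G(\phi)-G(\theta))(y-\theta)=G(\phi)\,\frac{\theta'-\theta}{t}+H(\theta)-H(\theta')+y\,\omega(\theta).
\]
The functions $H$, $H'$ and $H''$ are $O(1/t)$, and so $\omega'=O(1)$. Furthermore, $tH''(\theta)$ is a Riemann sum of mesh $t$ for $\int_0^1u\,\Gamma''(u\theta)\,du=G'(\theta)$. It converges uniformly in $\theta$ as $t\to0$, so $H$ is convex for small $t$. Now $\omega(\theta)$ is $t(1-\theta)$ times the slope of the chord of $H$ over $[\theta,\theta+t(1-\theta)]$ minus that over $[\theta-t\theta,\theta]$, a degenerate chord being read as the tangent. Hence $0\le\omega\le O(t)$. These are all the properties of $H$ and $\omega$ that were used.

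\emph{Fixed contexts in Lemma \ref{lem:leader}.}
Write $f$ for $f(c_n)$ and predict $\mu_n:=G^{-1}(G(f)+\delta)$, where $\delta=\sum_i\delta_{i,n}$. The summand in \eqref{eq:general-defect} is then $\chi(\delta)-\delta(y_n-f)$, where
\[
\chi(\delta):=\delta\bigl(G^{-1}(G(f)+\delta)-f\bigr).
\]
This function is twice continuously differentiable near $0$, with $\chi(0)=\chi'(0)=0$ and $\chi''(0)>0$. If $f\in\{0,1\}$, the neighbourhood is one-sided, and Lemma \ref{lem:bets}(b) keeps all $\delta_{i,n}$ on the correct side. In rounds with a fixed context redefine
\begin{align*}
g_{i,n}&:=b_i(c_n)\bigl(y_n-f-\chi'(\sigma_{i,n})\bigr),\\
w_{i-1,n}&:=\chi(\sigma_{i,n}+\delta_{i,n})-\chi(\sigma_{i,n})-\chi'(\sigma_{i,n})\delta_{i,n}.
\end{align*}
By telescoping, the last sum in \eqref{eq:fixed} equals $\chi(\delta)-\delta(y_n-f)$. For small $t$ we have $\chi'(\sigma_{i,n})=O(|\sigma_{i,n}|)$ and $0\le w_{i-1,n}\le O(\delta_{i,n}^2)$. So the induction bounding the debts holds with $W_{d-1}=O(t)$ and $W_{i-1}=O(W_i^2)$, and the balance is unchanged.

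\emph{Lemma \ref{lem:reality}.}
Replace the factors $F^*(c)-\mu$ and $p-\mu$ by $G(F^*(c))-G(\mu)$ and $G(p)-G(\mu)$. Take $\eta:=(\min G')/(8B)$ and $p:=G^{-1}(G(1/2)+2\eta S_{l-1})$, which again lies in $[1/4,3/4]$. Rescaling $\lambda$, we may assume that $G'\le1$, so $\eta B^2\le B/8$ and the lower bound in \eqref{eq:forced} still holds. Let $\bar y$ be the mean label of $q$ at a charged context $c\ne z$. The contribution of $c$ is
\[
q(c)\bigl(G(F^*(c))-G(\mu(c))\bigr)(\bar y-\mu(c)).
\]
It is negative only if $\mu(c)$ lies between $F^*(c)$ and $\bar y$, and then it is at least $-q(c)(F^*(c)-\bar y)^2/4=-r_c(q)^2/(4q(c))$. The contribution of $z$ is still at least $\eta p(1-p)q(z)$. The rest of the argument changes only in its constants.

\section{Conclusion}\label{sec:conclusion}

For boxes, one integer determines the order of the optimal defect and, with one exception, the order of the memory that a leader needs. In the exceptional case, that of constant strategies, our bounds differ by a factor of $\ln m$.

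For a class of limited-memory strategies whose predictions in different contexts are tied together, Theorem \ref{thm:main} gives only an upper bound. We do not know which exponents such classes can have. The same question arises for real-valued observations, and for scoring rules in which $G'$ vanishes or becomes infinite at an endpoint.

\end{document}
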